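# Universality of Logarithmic Voronoi Cells for Covariance Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logarithmic Voronoi cells of Gaussian models on bidirected graphs, also known as covariance graph models. For undirected graphs and directed acyclic graphs, Alexandr and Hoşten showed that the cells are spectrahedra. We prove that a nonempty compact set is affinely isomorphic to an affine section of a cell of some covariance graph model if and only if it is convex and semi-algebraic. Split graphs suffice. We exhibit a cell that is not a projection of a spectrahedron. Finally, we show that deciding whether a given critical point is a maximum likelihood estimate in a covariance graph model is complete for the universal theory of the reals.

## 1 Introduction

This paper shows that the description of logarithmic Voronoi cells of Gaussian graphical models by spectrahedra breaks down for bidirected graphs. The logarithmic Voronoi cell at a point $\Sigma$ of a model consists of the sample covariance matrices for which $\Sigma$ is a maximum likelihood estimate. Such cells were introduced for discrete models by Alexandr and Heaton [2], and for Gaussian models by Alexandr and Hoşten [3]. A Gaussian cell is convex and lies in the log-normal spectrahedron. The two sets agree for undirected graphs and for directed acyclic graphs [3, Proposition 9 and Theorem 16].

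For a bidirected graph the cells are convex and semi-algebraic (Proposition 2). Our main result is that their compact affine sections obey no other restriction: *every nonempty compact convex semi-algebraic set occurs, up to affine isomorphism* (Theorem 12). The graphs we use are split graphs, so they are decomposable when read as undirected graphs. The main step constructs, for all $p\ge2$ and $r\ge1$, a cell with a section that agrees near one point with the cone of copositive forms of degree $r$ in $p$ variables (Theorem 8). This gives a cell that is not a spectrahedral shadow (Corollary 9). It also shows that membership in a cell is $\forall\mathbb R$-complete (Theorem 15). Along the way we note that the inner approximation of cells stated in [3, Corollary 22] fails for these models (Example 3).

The closest earlier work concerns multimodality. Drton and Richardson [8] discovered that the likelihood of two seemingly unrelated regressions can have several local maxima, and this was studied algebraically in [7, 16]. Our construction begins with a matrix-valued version of their model. The first convex semi-algebraic sets that are not spectrahedral shadows are due to Scheiderer [15], and we use a later example of Bodirsky, Kummer and Thom [5]. In another direction, Alexandr [1] found discrete models whose cells have transcendental boundaries. The cells below are semi-algebraic, and the models are given by setting some covariances to zero.

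A path on four vertices already shows how bidirected graphs differ from undirected ones.

**Example 1.** Consider the positive definite $4\times4$ matrices with $\Sigma_{13}=\Sigma_{14}=\Sigma_{24}=0$. This is the model of $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$. The log-normal spectrahedron at the identity consists of the matrices

$$S=\begin{pmatrix}1&0&x&y\\0&1&0&z\\x&0&1&0\\y&z&0&1\end{pmatrix}\succ0 .$$

It is bounded by the quartic $(1-x^2)(1-z^2)=y^2$. For the undirected path, this whole spectrahedron is the cell at the identity. For the bidirected path, Lemma 4 shows that $S$ is in the cell if and only if

$$(1+a^2)(1+b^2)-(ax+aby+bz)^2\ge1\qquad\text{for all }a,b\in\mathbb R.$$

This says that $(ax+aby+bz)^2\le a^2+a^2b^2+b^2$. The lines spanned by the vectors $(a,ab,b)$ are dense in the projective plane. So the cell is the part of the spectrahedron inside the ball $x^2+y^2+z^2\le1$. It misses, for instance, the point $(3/4,0,3/4)$.

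## 2 Basics of covariance graph models

In this section we fix notation and rewrite the likelihood of a split graph in regression coordinates. We use $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

Let $G$ be a simple graph on a set $V$ of $m$ vertices. Its *covariance graph model* [6] is

$$\Theta_G=\{\Sigma\in\mathrm{PD}_m:\ \Sigma_{uv}=0\text{ whenever }u\ne v\text{ are not adjacent}\}.$$

Up to an additive constant, the log-likelihood of a sample covariance matrix $S$ is a negative multiple of

$$\lambda(\Sigma,S)=\log\det\Sigma+\operatorname{tr}(S\Sigma^{-1}).$$

The *logarithmic Voronoi cell* at $\Sigma\in\Theta_G$ is

$$\log\mathrm{Vor}_G(\Sigma)=\{S\in\mathrm{PD}_m:\ \lambda(\Sigma,S)\le\lambda(\Sigma',S)\text{ for all }\Sigma'\in\Theta_G\}.$$

It is contained in the *log-normal spectrahedron* $\mathcal K_G(\Sigma)$, the set of $S\in\mathrm{PD}_m$ for which $\Sigma$ is a critical point of $\lambda(\cdot,S)$ on $\Theta_G$. Criticality is an affine condition on $S$. A *section* of a cell is its intersection with an affine subspace.

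**Proposition 2.** *The cell $\log\mathrm{Vor}_G(\Sigma)$ is bounded, convex, semi-algebraic and closed in $\mathrm{PD}_m$. It consists of the $S\in\mathrm{PD}_m$ such that*

$$\operatorname{tr}(S\Sigma^{-1})=m\quad\text{and}\quad\det\Sigma'\cdot\operatorname{tr}(S\Sigma'^{-1})^m\ge m^m\det\Sigma\ \text{ for all }\Sigma'\in\Theta_G.\tag{1}$$

*Proof.* The cell is the intersection of $\mathrm{PD}_m$ with closed halfspaces, as in [3, Proposition 4]. Since $\Theta_G$ is a cone, we can optimize over the scale first. The function $t\mapsto\lambda(t\Sigma',S)$ has its unique minimum at $t=\operatorname{tr}(S\Sigma'^{-1})/m$, with value $m+\log(t^m\det\Sigma')$. This gives (1). The trace condition implies boundedness, and quantifier elimination shows that the cell is semi-algebraic. ∎

A critical point need not be a maximum likelihood estimate, even when it is very close to the data in operator norm.

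**Example 3.** Let $G$ be the complement of a perfect matching on $2k$ vertices, and let $A$ be the adjacency matrix of the matching. For $0<\delta<1$, the matrix $S=I-\delta A$ lies in $\mathcal K_G(I)$ and has eigenvalues $1\pm\delta$. The matrix $\Sigma'=S+\delta\mathbf 1\mathbf 1^T$ lies in $\Theta_G$. Since $\Sigma'\succeq S$, we have

$$\lambda(\Sigma',S)-\lambda(I,S)\le\log\det\Sigma'=k\log(1-\delta^2)+\log\Big(1+\frac{2k\delta}{1-\delta}\Big).$$

This is negative for large $k$, and then $S\notin\log\mathrm{Vor}_G(I)$. One can take $\delta=1/3$ and $k=30$, in which case $I\prec2S$.

Thus the containment $\{S\in\mathcal K_G(\Sigma):\Sigma\prec2S\}\subseteq\log\mathrm{Vor}_G(\Sigma)$ of [3, Corollary 22] does not hold in general, even if $2$ is replaced by any other constant greater than one. The concavity result of [18] behind it only compares $\Sigma$ with competitors $\Sigma'\prec2S$.

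A graph is *split* if $V=X\sqcup Y$, where $X$ is an independent set and $Y$ is a clique. Call a $V\times Y$ matrix $U$ *admissible* if $U_{YY}=I$ and $U_{xk}=0$ whenever $x\in X$ is not adjacent to $k\in Y$. For a symmetric $V\times V$ matrix $S$ and a positive definite $Y\times Y$ matrix $\Psi$, put

$$q_S(\Psi,U)=\operatorname{tr}(\Psi U^TSU),\qquad\Lambda_S(\Psi,U)=-\log\det\Psi+q_S(\Psi,U).$$

The next lemma is the usual passage to seemingly unrelated regressions; compare [7, 8].

**Lemma 4.** *Let $G$ be split. The points $\Sigma\in\Theta_G$ correspond bijectively to triples $(D,\Psi,U)$, where $D$ is a positive diagonal $X\times X$ matrix, $\Psi\succ0$, and $U$ is admissible. The correspondence is*

$$\Sigma^{-1}=\begin{pmatrix}D^{-1}&0\\0&0\end{pmatrix}+U\Psi U^T.$$

*A matrix $S\succ0$ lies in $\log\mathrm{Vor}_G(\Sigma)$ if and only if $D_{xx}=S_{xx}$ for all $x\in X$ and $(\Psi,U)$ minimizes $\Lambda_S$.*

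*Proof.* Set $D=\Sigma_{XX}$, $U_{XY}=-D^{-1}\Sigma_{XY}$ and $\Psi^{-1}=\Sigma_{YY}-\Sigma_{YX}D^{-1}\Sigma_{XY}$. As $D$ is diagonal, $U_{XY}$ has the zero pattern of $\Sigma_{XY}$. As $Y$ is a clique, $\Psi$ is unconstrained. Block inversion gives the formula for $\Sigma^{-1}$, and $\det\Sigma=\det D/\det\Psi$. Hence

$$\lambda(\Sigma,S)=\sum_{x\in X}\Big(\log D_{xx}+\frac{S_{xx}}{D_{xx}}\Big)+\Lambda_S(\Psi,U).$$

The sum is minimized exactly when $D_{xx}=S_{xx}$ for all $x$. ∎

For fixed $U$, the minimum of $\Lambda_S$ is $\log\det(U^TSU)+|Y|$, attained at $\Psi=(U^TSU)^{-1}$. With $Y=\{2,3\}$, this gives the criterion in Example 1.

## 3 Split graph models and copositive forms

This section contains the main construction. We choose data whose maximum likelihood estimates form a copy of the orthogonal group. We attach vertices whose regression coefficients are monomials on that group. We then use these monomials to perturb the likelihood by a prescribed polynomial. Throughout, $p\ge2$ and $r\ge1$ are integers.

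### 3.1 An orthogonal group of minimizers

Let $Y=\{1,\dots,2p\}$, with halves $\{1,\dots,p\}$ and $\{p+1,\dots,2p\}$. Write $k\sim l$ if $k$ and $l$ lie in different halves. Define

$$\mathcal J=\Big\{\begin{pmatrix}0&A^T\\A&0\end{pmatrix}:A\in O(p)\Big\},\qquad\Psi_J=I+\tfrac12J\quad(J\in\mathcal J).$$

Every $J\in\mathcal J$ satisfies $J^2=I$. For a positive definite matrix $\Psi=\begin{pmatrix}P&R^T\\R&Q\end{pmatrix}$, let $P'=P-R^TQ^{-1}R$ and $Q'=Q-RP^{-1}R^T$ be its Schur complements. Put

$$s(\Psi)=\sum_{l\in Y}\min_{c_l}\,(e_l+c_l)^T\Psi(e_l+c_l)=\operatorname{tr}P'+\operatorname{tr}Q',$$

where $c_l$ ranges over the vectors supported on $\{k:k\sim l\}$. The choices $c_l=0$ and $c_l=-\frac12Je_l$ give

$$s(\Psi)\le\operatorname{tr}\Psi,\qquad s(\Psi)\le\tfrac54\operatorname{tr}\Psi-\operatorname{tr}(J\Psi).\tag{2}$$

At $\Psi=\Psi_J$ the second choice is optimal, and $s(\Psi_J)=3p/2$. Finally, set

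$$\Lambda_*=2p+p\log\tfrac43,\qquad\Gamma(\Psi)=-\log\det\Psi+\tfrac12\operatorname{tr}\Psi+\tfrac23s(\Psi)-\Lambda_*.$$

**Lemma 5.** *The function $\Gamma$ is nonnegative and vanishes at every $\Psi_J$. Moreover:*

(a) $\operatorname{tr}\Psi\le4\Gamma(\Psi)+4p$.

(b) *There is an integer $C_0\ge1$, independent of $p$, such that whenever $\Gamma(\Psi)\le1$, some $J\in\mathcal J$ satisfies $\|\Psi-\Psi_J\|^2\le C_0\Gamma(\Psi)$.*

*Proof.* For a positive definite $p\times p$ matrix $M$, let $\varphi(M)=\operatorname{tr}M-\log\det M-p$. This is the sum of the nonnegative numbers $t-1-\log t$ over the eigenvalues $t$ of $M$. Since $\det\Psi=\det P\det Q'=\det Q\det P'$, we have

$$2\Gamma(\Psi)=\varphi(P)+\varphi(Q)+\varphi(\tfrac43P')+\varphi(\tfrac43Q').$$

So $\Gamma\ge0$. At $\Psi_J$ all four arguments are the identity. Part (a) follows by applying $t-1-\log t\ge t/2-1$ to $P$ and $Q$.

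Suppose $\Gamma=\Gamma(\Psi)\le1$. All implied constants below are absolute. The eigenvalues of the four arguments lie in the compact interval $\{t>0:t-1-\log t\le2\}$, on which $(t-1)^2=O(t-1-\log t)$. Therefore

$$\|P-I\|,\quad\|P^{-1}-I\|,\quad\|Q-I\|,\quad\|Q'-\tfrac34I\|$$

are all $O(\sqrt\Gamma)$. Also $\|R\|_{\rm op}^2\le\|P\|_{\rm op}\|Q\|_{\rm op}=O(1)$. The identity

$$RR^T-\tfrac14I=R(I-P^{-1})R^T+(Q-I)-(Q'-\tfrac34I)$$

now gives $\|RR^T-\frac14I\|=O(\sqrt\Gamma)$. Take a polar decomposition $R=(RR^T)^{1/2}A$ with $A\in O(p)$. Since $|t-\frac12|\le2|t^2-\frac14|$ for $t\ge0$, we get $\|R-\frac12A\|=O(\sqrt\Gamma)$. This proves (b). ∎

### 3.2 The graph of walks

Set

$$L=2r+3,\qquad\kappa=\frac1{1024\,C_0\,p^2},\qquad\theta=\sum_{t=1}^L\kappa^{2t}\le2\kappa^2.$$

A *walk* of length $|w|=t$ is a sequence $w=(k_0,\dots,k_t)$ in $Y$ with $k_{i-1}\sim k_i$ for all $i$. Repetitions are allowed. We write $\operatorname{end}(w)=k_t$, and $wk$ for the extension of $w$ by $k$. Let $\mathcal W$ be the set of walks of length at most $L$, and let $\mathcal W_+$ consist of those of positive length. We identify the walks of length zero with $Y$.

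The split graph $G_{p,r}$ has clique $Y$ and independent set $X=\mathcal W_+\sqcup\{\bar l:l\in Y\}$. Its remaining edges are as follows:

- $w\in\mathcal W_+$ is adjacent only to $\operatorname{end}(w)$;
- $\bar l$ is adjacent to all $k\in Y$ with $k\sim l$.

In an admissible matrix $U$, row $\bar l$ is a vector $c_l^T$ as in Section 3.1. Row $w\in\mathcal W$ is $b_we_{\operatorname{end}(w)}^T$, where $b_w=1$ for $w\in Y$ and $b_w$ is free for $w\in\mathcal W_+$. Critical points in $b$ are always taken with respect to these free coordinates.

We identify a symmetric matrix $T$ with its quadratic form in variables $\xi_v$, $v\in V$. If $T$ only involves the variables $\xi_w$ with $w\in\mathcal W$, we write $q_T(\Psi,b)$ for $q_T(\Psi,U)$. It is obtained from $T$ by the substitution

$$\xi_w\xi_{w'}\ \longmapsto\ \Psi_{\operatorname{end}(w),\operatorname{end}(w')}\,b_wb_{w'}.\tag{3}$$

For $J\in\mathcal J$, let $U_J$ be the admissible matrix with

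$$c_l=-\tfrac12Je_l,\qquad b^J_{(k_0,\dots,k_t)}=\kappa^tJ_{k_0k_1}\cdots J_{k_{t-1}k_t}.$$

The columns of $J$ are unit vectors, so induction on $t$ gives

$$\sum_{|w|=t,\ \operatorname{end}(w)=l}(b_w^J)^2=\kappa^{2t}\qquad(l\in Y,\ 0\le t\le L).\tag{4}$$

The following quadratic form will keep $b$ close to $b^J$:

$$W=\sum_{|w|<L}\Big(\kappa^2\xi_w^2+\sum_{k\sim\operatorname{end}(w)}\big(\xi_{wk}^2-4\kappa\,\xi_w\xi_{wk}\big)\Big).$$

**Lemma 6.** *Let $J\in\mathcal J$. Then $b^J$ is a critical point of $q_W(\Psi_J,\cdot)$ with value zero. For every $\Psi\succ0$,*

$$q_W(\Psi,b^J)\ge\theta\big(4s(\Psi)-3\operatorname{tr}\Psi\big).$$

*Proof.* By (3), and since the rows of $J$ are unit vectors,

$$q_W(\Psi_J,b)=\sum_{|w|<L}\ \sum_{k\sim\operatorname{end}(w)}\big(b_{wk}-\kappa J_{\operatorname{end}(w),k}\,b_w\big)^2.$$

This sum of squares vanishes at $b^J$, which proves the first claim. By (4),

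$$q_W(\Psi,b^J)=\sum_{t=0}^{L-1}\kappa^{2t+2}\sum_{l\in Y}\Big(\Psi_{ll}+\sum_{k\sim l}\big(J_{lk}^2\Psi_{kk}-4J_{lk}\Psi_{lk}\big)\Big)=\theta\big(2\operatorname{tr}\Psi-4\operatorname{tr}(J\Psi)\big).$$

Now apply the second inequality in (2). ∎

### 3.3 Encoding a form in the data

Let $\mathcal H_{p,r}$ be the space of real forms of degree $r$ in $\tau_1,\dots,\tau_p$. Let $\|F\|_1$ be the sum of the absolute values of the coefficients of $F$. A form is *copositive* if it is nonnegative on $\mathbb R_{\ge0}^p$.

Denote the vertex $2p$ by $o$. For $\Psi\succ0$ define

$$\tau_j(\Psi)=\frac{\Psi_{oj}^2}{\Psi_{oo}\Psi_{jj}}\quad(1\le j\le p),\qquad M_F(\Psi)=\Psi_{oo}\,\tau_1(\Psi)\,\tau_2(\Psi)\,F(\tau(\Psi)).$$

If $F$ is copositive, then $M_F(\Psi)\ge0$ for every $\Psi\succ0$. We express $M_F$ through a quadratic form by linearizing each monomial along a path. This device is familiar from determinantal representations [10, 17].

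**Lemma 7.** *There is an integer $C_r\ge1$, depending only on $r$, and a linear map $F\mapsto N_F$ from $\mathcal H_{p,r}$ to symmetric $\mathcal W\times\mathcal W$ matrices with zero diagonal, such that for all $J\in\mathcal J$:*

(a) $\|N_F\|_{\rm op}\le C_r\kappa^{-L-1}\|F\|_1$;

(b) *$b^J$ is a critical point of $q_{N_F}(\Psi_J,\cdot)$;*

(c) *if $\|\Psi-\Psi_J\|\le\frac14$, then $|q_{N_F}(\Psi,b^J)-M_F(\Psi)|\le C_r\|F\|_1\|\Psi-\Psi_J\|^2$.*

*Proof.* By linearity it suffices to treat a monomial $F=\tau_{j_1}\cdots\tau_{j_r}$ with $j_1\le\dots\le j_r$. Put $h=L+1=2r+4$ and consider the walk

$$(k_0,\dots,k_h)=(o,1,o,j_1,o,\dots,j_r,o,2,o).$$

Then

$$M_F(\Psi)=\frac{\prod_{t=1}^h\Psi_{k_{t-1}k_t}}{\prod_{t=1}^{h-1}\Psi_{k_tk_t}}.\tag{5}$$

Introduce the rescaled variables

$$f_t=(2\kappa)^{-t}\xi_{(k_0,\dots,k_t)}\quad(0\le t<h),\qquad g_t=(2\kappa)^{t-h}\xi_{(k_h,k_{h-1},\dots,k_t)}\quad(0<t\le h),$$

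and set

$$N_F=\sum_{t=1}^hf_{t-1}g_t-\sum_{t=1}^{h-1}f_tg_t.$$

For $0<t<h$, the walk defining $f_t$ begins with $(o,1)$ and the walk defining $g_t$ begins with $(o,2)$. So the only coincidence among these variables is $f_0=g_h=\xi_o$. The product $f_0g_h$ does not occur, so $N_F$ has zero diagonal. There are $2h-1$ terms, with coefficients at most $\kappa^{-h}$ in absolute value. This gives (a).

The walks defining $f_t$ and $g_t$ both end at $k_t$. Evaluating these linear forms at $\xi=b$, we obtain from (3)

$$q_{N_F}(\Psi,b)=\sum_{t=1}^h\Psi_{k_{t-1}k_t}f_{t-1}g_t-\sum_{t=1}^{h-1}\Psi_{k_tk_t}f_tg_t.$$

Let $\psi_t=\frac12J_{k_{t-1}k_t}$. At $b=b^J$ we have $f_t=\psi_1\cdots\psi_t$ and $g_t=\psi_{t+1}\cdots\psi_h$. For $\Psi=\Psi_J$ and $0<t<h$, the derivatives with respect to $g_t$ and $f_t$ are $\psi_tf_{t-1}-f_t$ and $\psi_{t+1}g_{t+1}-g_t$. Both vanish at $b^J$, which proves (b).

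For general $\Psi$ we get

$$q_{N_F}(\Psi,b^J)=\sum_{t=1}^h\Psi_{k_{t-1}k_t}\prod_{i\ne t}\psi_i-\sum_{t=1}^{h-1}\Psi_{k_tk_t}\prod_{i=1}^h\psi_i.$$

This is the differential of (5) at $\Psi_J$, applied to $\Psi$. Since $M_F$ is homogeneous of degree one, Euler's identity shows that it is the first-order Taylor polynomial of $M_F$ at $\Psi_J$.

If $\|\Psi-\Psi_J\|\le\frac14$, then along the segment from $\Psi_J$ to $\Psi$ the diagonal entries lie in $[\frac34,\frac54]$ and the other entries lie in $[-\frac34,\frac34]$. The function (5) is a product of $2h-1$ factors, each an off-diagonal entry or the reciprocal of a diagonal entry. So its second derivative along the segment is bounded in absolute value by $\|\Psi-\Psi_J\|^2$ times a constant depending only on $h$. This proves (c). ∎

We can now define the data. For $F\in\mathcal H_{p,r}$, let

$$S_F=\Big(\frac12+3\theta\Big)\sum_{l\in Y}\xi_l^2+\Big(\frac23-4\theta\Big)\sum_{l\in Y}(\xi_l+\xi_{\bar l})^2+W+N_F.$$

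The map $F\mapsto S_F$ is affine. The diagonal of $S_F$ is positive and does not depend on $F$. Let $D$ be the diagonal matrix with entries $(S_F)_{xx}$ for $x\in X$, and let $J_*\in\mathcal J$ be given by $A=I$. We denote by $\Sigma_{p,r}\in\Theta_{G_{p,r}}$ the point corresponding to $(D,\Psi_{J_*},U_{J_*})$ in Lemma 4. It has rational entries and does not depend on $F$.

**Theorem 8.** *Let $p\ge2$, $r\ge1$, $G=G_{p,r}$ and $\varepsilon=\kappa^{L+2}/C_r$. For every $F\in\mathcal H_{p,r}$ with $\|F\|_1\le\varepsilon$, we have $S_F\in\mathcal K_G(\Sigma_{p,r})$, and*

$$S_F\in\log\mathrm{Vor}_G(\Sigma_{p,r})\iff F\text{ is copositive}.$$

*Proof.* Put $\eta=4p\kappa=1/(256C_0p)$. Each of $\kappa$, $\theta$ and $\sqrt\theta$ is at most $\eta$. Let $\Pi$ be the coordinate projection of $\mathbb R^{\mathcal W}$ onto $\mathbb R^{\mathcal W_+}$, and write

$$T=W+N_F=\Pi+E.$$

The absolute row sums of $W-\Pi$ are at most $\kappa^2+2\kappa(p+1)$, and $\|N_F\|_{\rm op}\le\kappa$ by Lemma 7(a). Thus $\|E\|_{\rm op}\le\eta$, and

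$$T\succeq(1-\eta)\sum_{w\in\mathcal W_+}\xi_w^2-\eta\sum_{l\in Y}\xi_l^2.\tag{6}$$

Since $\eta<\frac12$ and $4\theta<\frac23$, it follows that $S_F\succ0$.

By the definitions of $s$ and $\Gamma$, every $\Psi\succ0$ and every admissible $U$ satisfy

$$\Lambda_{S_F}(\Psi,U)-\Lambda_*\ \ge\ \Gamma(\Psi)+\theta\big(3\operatorname{tr}\Psi-4s(\Psi)\big)+q_T(\Psi,b).\tag{7}$$

At $(\Psi_J,U_J)$ equality holds, and the first two terms on the right vanish. Lemmas 6 and 7(c) then give

$$\Lambda_{S_F}(\Psi_J,U_J)=\Lambda_*+M_F(\Psi_J).\tag{8}$$

As $p\ge2$, we have $(J_*)_{o1}=0$, so $M_F(\Psi_{J_*})=0$. By Lemma 4, $S_F$ lies in the cell if and only if $\Lambda_{S_F}\ge\Lambda_*$ everywhere.

Suppose first that $F$ is not copositive. By continuity and homogeneity, $F(\tau)<0$ for some $\tau$ with positive entries summing to $\frac14$. Choose $A\in O(p)$ with last row $(2\sqrt{\tau_1},\dots,2\sqrt{\tau_p})$. The corresponding $J$ has $\tau(\Psi_J)=\tau$, so $M_F(\Psi_J)<0$. By (8), $S_F$ is not in the cell.

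Now suppose that $F$ is copositive. We show that the right side of (7) is nonnegative. Write $\Gamma=\Gamma(\Psi)$.

*Case 1: $\Gamma>1/(16C_0)$.* By (2), the middle term of (7) is at least $-\eta\operatorname{tr}\Psi$. By (6), so is the last term. By Lemma 5(a), the right side of (7) is therefore at least

$$\Gamma-2\eta(4\Gamma+4p)\ \ge\ \frac\Gamma2-\frac1{32C_0}\ >\ 0.$$

*Case 2: $\Gamma\le1/(16C_0)$.* By Lemma 5(b), we can write $\Psi=\Psi_J+H$ with $\|H\|^2\le C_0\Gamma\le\frac1{16}$. Let $U_0$ and $U_0+U_1$ be the $\mathcal W\times Y$ submatrices of $U_J$ and $U$, respectively. Then $U_1=\Pi U_1$. By Lemmas 6 and 7(b), $b^J$ is a critical point of $q_T(\Psi_J,\cdot)$, so $\operatorname{tr}(\Psi_JU_1^TTU_0)=0$. Expanding gives the exact identity

$$q_T(\Psi,b)=q_T(\Psi,b^J)+2\operatorname{tr}(HU_1^T\Pi TU_0)+\operatorname{tr}(\Psi U_1^TTU_1).$$

The columns of $U_0$ have disjoint supports. By (4), $\|\Pi U_0\|_{\rm op}=\sqrt\theta$ and $\|U_0\|_{\rm op}=\sqrt{1+\theta}$. Hence

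$$\|\Pi TU_0\|_{\rm op}\le\sqrt\theta+\eta\sqrt{1+\theta}\le3\eta.$$

The matrix $U_1^TU_1$ is diagonal, and the diagonal entries of $\Psi$ are at least $\frac34$. So (6) gives

$$\operatorname{tr}(\Psi U_1^TTU_1)\ge\tfrac34(1-\eta)\|U_1\|^2\ge\tfrac12\|U_1\|^2.$$

Consequently,

$$q_T(\Psi,b)-q_T(\Psi,b^J)\ \ge\ -6\eta\|H\|\|U_1\|+\tfrac12\|U_1\|^2\ \ge\ -18\eta^2\|H\|^2.$$

Since $C_r\|F\|_1\le\kappa$, Lemmas 6 and 7(c) also give

$$q_T(\Psi,b^J)\ge\theta\big(4s(\Psi)-3\operatorname{tr}\Psi\big)+M_F(\Psi)-\kappa\|H\|^2.$$

The right side of (7) is thus at least

$$\Gamma+M_F(\Psi)-(18\eta^2+\kappa)\|H\|^2\ \ge\ (1-2\eta C_0)\Gamma+M_F(\Psi)\ \ge\ 0.$$

This proves the equivalence.

Finally, the condition that $\Sigma_{p,r}$ be critical for $S_F$ is affine in $F$. It holds for all copositive $F$ with $\|F\|_1\le\varepsilon$, and these form a set with nonempty interior. So it holds for all $F$. ∎

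A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality.

**Corollary 9.** *Neither $\log\mathrm{Vor}_{G_{5,2}}(\Sigma_{5,2})$ nor its closure is a spectrahedral shadow.*

*Proof.* Spectrahedral shadows are preserved by affine preimages and by intersections with polytopes. The cell and its closure contain the same positive definite matrices. If either were a shadow, Theorem 8 would show that $\{F\in\mathcal H_{5,2}:F\text{ copositive},\ \|F\|_1\le\varepsilon\}$ is a shadow.

Write this set as $\{F:\exists y,\ A_0+\mathcal A(F,y)\succeq0\}$ with $\mathcal A$ linear. The cone of copositive quadratic forms in five variables is then

$$\{F:\ \exists\,t,y,\quad tA_0+\mathcal A(F,y)\succeq0,\ \ \|F\|_1\le\varepsilon t\},$$

which is again a shadow. But Bodirsky, Kummer and Thom [5] proved that the cone of copositive $5\times5$ matrices is not a spectrahedral shadow. ∎

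## 4 Sections of logarithmic Voronoi cells

We now pass from copositive forms to arbitrary compact convex semi-algebraic sets, and then to computational complexity. Let $\Delta_n=\{z\in\mathbb R_{\ge0}^n:\sum z_i\le1\}$. A polynomial $f$ of degree at most $r$ is nonnegative on $\Delta_n$ if and only if the form

$$|\tau|^rf\Big(\frac{\tau_1}{|\tau|},\dots,\frac{\tau_n}{|\tau|}\Big)\in\mathcal H_{n+1,r},\qquad|\tau|=\tau_1+\dots+\tau_{n+1},\tag{9}$$

is copositive. This form depends linearly on $f$.

### 4.1 Universality

We begin with a standard consequence of resolution of singularities.

**Lemma 10.** *Every nonempty compact semi-algebraic subset of $\mathbb R^d$ has the form $\pi(Z)$, where $\pi:\mathbb R^n\to\mathbb R^d$ is affine and $Z\subset\Delta_n$ is a compact nonsingular real algebraic set of pure dimension.*

*Proof.* A closed semi-algebraic set is a finite union of sets $\{x:h_1(x)\ge0,\dots,h_a(x)\ge0\}$ [4, Theorem 2.7.2]. Here each piece is compact, and is the projection of the compact algebraic set $\{(x,y):y_i^2=h_i(x)\text{ for all }i\}$.

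We claim that each compact real algebraic set $Z_0$ is a finite union of coordinate projections of compact nonsingular algebraic sets of pure dimension. We use induction on dimension, and may assume that $Z_0$ is irreducible. By Hironaka's theorem [11], there is a projective morphism over $\mathbb R$ from a smooth irreducible variety to the Zariski closure of $Z_0$ that is an isomorphism over the nonsingular locus. The real points of the source form a compact nonsingular algebraic subset of $Z_0\times\mathbb{RP}^N$ for some $N$.

Real projective space is biregularly isomorphic to an algebraic subset of a Euclidean space [4, Theorem 3.4.4]. So we obtain a compact nonsingular algebraic set whose projection lies in $Z_0$ and contains all its nonsingular points. The singular locus of $Z_0$ has smaller dimension, and the claim follows.

Multiply the finitely many resulting sets by spheres to make their dimensions equal. Place them in distinct parallel hyperplanes of one Euclidean space, keeping the first $d$ coordinates unchanged. Their union is nonsingular and projects onto the given set. A translation and a dilation move it into the simplex. ∎

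The correction term in the next proof is in the spirit of Fletcher's smooth exact penalty function [9].

**Proposition 11.** *Let $B\subset\mathbb R^d$ be compact, convex and semi-algebraic, with nonempty interior. There are $p\ge2$, $r\ge1$ and an affine map $x\mapsto F_x$ from $\mathbb R^d$ to $\mathcal H_{p,r}$ such that $F_x$ is copositive if and only if $x\in B$.*

*Proof.* We may assume that $0$ is in the interior of $B$. The polar body is compact and semi-algebraic, so it equals $\pi(Z)$ as in Lemma 10. By the bipolar theorem,

$$B=\{x:\langle x,\pi(z)\rangle\le1\text{ for all }z\in Z\}.$$

Let $k\ge1$ be the codimension of $Z$. Let $g$ be a vector of generators of its vanishing ideal, with Jacobian matrix $g'$. The matrix $\Omega(z)=g'(z)^Tg'(z)$ is positive semidefinite for all $z$. For $z\in Z$ it has rank $k$, and its image is the normal space of $Z$.

Let $\sigma_i(z)$ be the $i$-th elementary symmetric function of the eigenvalues of $\Omega(z)$, with $\sigma_0=1$. These are polynomials in $z$. The polynomial $\sigma_k$ is nonnegative everywhere and positive on $Z$. Put

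$$\widetilde\Omega=\sum_{i=1}^k(-1)^{i-1}\sigma_{k-i}\,\Omega^{i-1},\qquad\nu(z)=\widetilde\Omega(z)\,g'(z)^Tg(z).$$

At $z_0\in Z$, the polynomial map $\nu$ vanishes and has derivative $\widetilde\Omega(z_0)\Omega(z_0)$. By the Cayley–Hamilton theorem on the normal space, this derivative acts on normal vectors as multiplication by $\sigma_k(z_0)$.

For $z\in\Delta_n$, choose a nearest point $z_0\in Z$. The vector $u=z-z_0$ is normal to $Z$ at $z_0$. Uniformly on $\Delta_n$, and for some $\alpha>0$, we have

$$\nu(z)=\sigma_k(z)\,u+O(\|u\|^2),\qquad\|g(z)\|\ge\alpha\|u\|.\tag{10}$$

The first estimate follows from Taylor's formula and $\sigma_k(z)-\sigma_k(z_0)=O(\|u\|)$. The second holds near $Z$ because $g'$ is injective on the normal spaces of the compact manifold $Z$. It holds on the rest of $\Delta_n$ by compactness.

Let $\pi_0$ be the linear part of $\pi$. For a constant $\mu>0$, define

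$$f_x(z)=\sigma_k(z)\big(1-\langle x,\pi(z)\rangle\big)+\langle x,\pi_0(\nu(z))\rangle+\mu\|g(z)\|^2.$$

This is polynomial in $z$ and affine in $x$. If $x\notin B$, choose $z\in Z$ with $\langle x,\pi(z)\rangle>1$. Then $f_x(z)<0$.

If $x\in B$, then (10) and the boundedness of $B$ give

$$f_x(z)\ge\sigma_k(z)\big(1-\langle x,\pi(z_0)\rangle\big)+(\mu\alpha^2-C)\|u\|^2\qquad(z\in\Delta_n),$$

where $C$ does not depend on $x$, $z$ or $\mu$. For $\mu\ge C/\alpha^2$ the right side is nonnegative. Let $F_x$ be the form (9) associated with $f_x$, where $r\ge1$ bounds the degrees of all the $f_x$. ∎

**Theorem 12.** *For a nonempty compact set $B\subset\mathbb R^d$, the following are equivalent.*

(i) *$B$ is convex and semi-algebraic.*

(ii) *$B$ is affinely isomorphic to a section of a logarithmic Voronoi cell of a covariance graph model.*

(iii) *$B$ is affinely isomorphic to a section of $\log\mathrm{Vor}_{G_{p,r}}(\Sigma_{p,r})$ for some $p\ge2$ and $r\ge1$.*

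*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 2.

Assume (i). A single point is a section of every cell, so we may pass to the affine hull and assume that $B$ has nonempty interior in $\mathbb R^d$ with $d\ge1$. Take $F_x$ from Proposition 11, and a closed ball $O$ containing $B$ in its interior. After multiplying all $F_x$ by one positive constant, we have $\|F_x\|_1\le\varepsilon$ for $x\in O$. The set

$$B'=\{x\in\mathbb R^d:\ S_{F_x}\in\log\mathrm{Vor}_{G_{p,r}}(\Sigma_{p,r})\}$$

is convex, and $B'\cap O=B$ by Theorem 8. In particular, $B'$ meets the interior of $O$ but not its boundary. By convexity, $B'=B$.

The affine map $x\mapsto S_{F_x}$ is injective, since otherwise $B'$ would contain a line. So it identifies $B$ with the intersection of its image and the cell. ∎

**Remark 13.** The same proof shows that this affine subspace meets the closure of the cell in the same copy of $B$. Every face of a section of a convex set is a section of a face. Taking $B$ to be the convex hull of two disjoint discs, we see that the closure of a cell can have faces that are not exposed.

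### 4.2 Complexity of membership

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ consists of their complements, and it contains coNP. For undirected graphs, membership in a cell only requires comparing entries and testing positive definiteness [3, Section 3.1]. To treat bidirected graphs we use two known results.

- It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [13, Lemma 3.9].
- If an integer quartic in $n$ variables, with coefficients of bit size at most $\beta$, is positive on $\Delta_n$, then its minimum there is at least $2^{-(\beta+1)4^{n+1}}4^{-(n+1)4^{n+1}}$ [12, Theorem 1].

Hardness results like the next lemma are known, and are proved by repeated squaring; see [14]. We include a proof of the version we need.

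**Lemma 14.** *Deciding whether a rational quartic form is copositive is $\forall\mathbb R$-hard.*

*Proof.* Start with a quadratic system as above. Add one variable, and an equation placing the enlarged vector $x\in\mathbb R^n$ on the unit sphere. Substitute $x_i=4nz_i-1$, and let $f(z)$ be the sum of the squares of the equations. The integer quartic $f$ has a real zero if and only if the original system has a zero in the unit ball. All real zeros of $f$ lie in $\frac12\Delta_n$. By the bound from [12], we can compute a polynomially bounded $k\ge1$ such that $f\ge2^{-2^k}$ on $\Delta_n$ whenever $f$ has no real zero.

Set $a_0=1$ and $a_i=a_{i-1}^2/4$. Then $a_1+\dots+a_k\le\frac12$ and $2a_k^2\le2^{-2^k}$. For variables $y_1,\dots,y_k$, with $y_0=1$, put

$$\delta_i=y_i-\tfrac14y_{i-1}^2,\qquad\rho(y)=3\sum_{i=1}^k\delta_i^2-y_k^2.$$

On $[0,1]^k$ we have $|y_i-a_i|\le|\delta_i|+\frac12|y_{i-1}-a_{i-1}|$. Iterating and applying Cauchy–Schwarz gives $(y_k-a_k)^2\le\frac43\sum\delta_i^2$. Hence $y_k^2\le2a_k^2+\frac83\sum\delta_i^2$, and so $\rho\ge-2a_k^2$ on $[0,1]^k$. On the other hand, $\rho(a_1,\dots,a_k)=-a_k^2<0$.

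It follows that $f(z)+\rho(y)$ is nonnegative on $\Delta_{n+k}$ if and only if $f$ has no real zero. Now apply (9) with $r=4$. ∎

**Theorem 15.** *Given a graph $G$ and rational matrices $\Sigma\in\Theta_G$ and $S\in\mathcal K_G(\Sigma)$, it is $\forall\mathbb R$-complete to decide whether $S\in\log\mathrm{Vor}_G(\Sigma)$. This remains true for split graphs.*

*Proof.* The trace condition in (1) holds because $\Sigma$ is critical. So $S$ lies outside the cell exactly when some $\Sigma'\in\Theta_G$ violates the inequality in (1). Introduce variables for $\Sigma'$, its inverse, its Cholesky factor, and the partial products that compute the determinant and the $m$-th power. This gives an existential sentence of polynomial size. Hence the problem is in $\forall\mathbb R$.

For hardness, let $F\in\mathcal H_{p,4}$ be rational. The graph $G_{p,4}$ has $O(p^{12})$ vertices. Since $C_0$ and $C_4$ are fixed integers, $\kappa$, $\theta$ and $\varepsilon$ are rational numbers of bit size $O(\log p)$. Multiply $F$ by $\varepsilon/(1+\|F\|_1)$. The matrices $S_F$ and $\Sigma_{p,4}$ can then be computed in polynomial time from their definitions. The result follows from Theorem 8 and Lemma 14. ∎

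### 4.3 Entire cells and smaller graphs

We have determined the compact sections of logarithmic Voronoi cells of covariance graph models. We have not determined which convex sets occur as entire cells, or as their faces. Our graphs are also large: $G_{p,r}$ has $2p(2+p+\dots+p^{2r+3})$ vertices, which is $976{,}570$ in Corollary 9. At the other extreme, the closure of the cell in Example 1 is a ball. The clique $Y$ is essential to our construction, which suggests the following question.

**Question 16.** Is the closure of every logarithmic Voronoi cell of a bidirected tree a spectrahedral shadow?
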